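# On the memory of a binned lag plot

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62M10, 62G09; secondary 62B15, 62G07.

*Keywords and Phrases.* Contiguity, Markov approximation, model-based bootstrap, regeneration, transition counts, whitening by windowing.

ABSTRACT. A nonparametric autoregression on the last $d$ observations sees a series of length $T$ only through the unordered set of its $(d+1)$-tuples. We round these tuples to a grid of width $h\to0$ and ask which features of the process the resulting table of counts retains. We obtain a sharp dichotomy for stationary processes on $[0,1]$ whose conditional densities are bounded, bounded away from zero, and forget the past exponentially fast. Let $k$ be the largest number such that $k$ consecutive observations have the same law under two different processes of this kind. Their tables are mutually contiguous if $k\ge 2d+1$ and $(Th^d)^{k-d}/T$ stays away from zero. They are asymptotically singular if $k\le 2d$ or if this ratio tends to zero. In particular, let $Th^d\asymp T^\delta$ with $0<\delta<1$. Then the Markov approximation of order $p$, with its true transition law, yields a contiguous table for every such process if and only if $p\ge\max\{2d,\,d-1+\lceil1/\delta\rceil\}$. From this order on, the total variation distance has an asymptotic bound that decreases exponentially in $p$.

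## 1. INTRODUCTION

A model-based bootstrap replaces a time series by a process with a simpler dependence mechanism. The schemes of Rajarshi (1990), Lall and Sharma (1996) and Paparoditis and Politis (2002), for instance, use Markov chains of fixed order. When the model is wrong, the first question is whether the statistic of interest can tell the true process from the population version of the model. Kreiss, Paparoditis and Politis (2011) took this view of the autoregressive sieve bootstrap.

Many nonparametric statistics cannot tell the difference. Robinson (1983) showed that weak dependence leaves the pointwise limits of kernel estimators unchanged, an effect which Hart (1995) named whitening by windowing. Uniform versions are due to Neumann (1998) for density estimators and to Neumann (1997) for estimators of the autoregression function of a general stationary process. Within an autoregressive model, Grama and Neumann (2006) proved asymptotic equivalence to regression. Neumann (1997) also suggests a rule: when a nonparametric statistic involves only blocks of a given length, the bootstrap may ignore dependence that reaches beyond this length.

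We ask what the right rule is if it has to cover *all* statistics of the windowed data. With $d$ lags and bandwidth $h$, the windowed data are the counts of the vectors $(X_{t-d},\dots,X_t)$ in the hypercubes of side $h$. This table is a binned lag plot. It determines every kernel, local polynomial or additive fit to the rounded data, and every test statistic built from such fits.

We answer the question for consecutive lags and for processes on $[0,1]$ whose conditional densities are bounded above and below and have exponentially fading memory. The table always detects a change in the law of $2d+1$ consecutive observations. For $j>d$, it detects a change that first appears in the law of $d+1+j$ observations exactly when $(Th^d)^j=o(T)$. If the ratio $(Th^d)^j/T$ stays away from zero, the two tables are contiguous. Thus a Markov model needs order $2d$, rather than $d$, as long as $Th^{d+1}$ stays away from zero. For finer grids the required order rises in steps.

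Transition counts have mostly been studied for Markov chains, where, together with the initial state, they are sufficient; see Whittle (1955) and Billingsley (1961). Recovery of a whole sequence from its substrings is treated by Arratia, Martin, Reinert and Waterman (1996) and, more generally, by Mossel and Ross (2019). It requires overlaps between substrings to be nearly unambiguous, whereas at our thresholds each overlap has polynomially many continuations. Han and Niles-Weed (2024) bound the divergence of a randomly permuted sample of independent observations from an i.i.d. sample. Our tuples overlap, so their counts satisfy exact linear constraints, and neither process is assumed to be independent or Markovian. We know of no earlier result that locates the thresholds above.

Section 2 explains and states the dichotomy. Section 3 applies it to Markov models. All proofs are in the Appendix.

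## 2. What the table of counts remembers

Fix $d\ge1$ and suppose that $X_{1-d},\dots,X_T$ are observed. We assume the following.

**(A1)** $\{X_t:t\in\mathbb Z\}$ is strictly stationary with values in $[0,1]$. Given the past, $X_t$ has density $g(\cdot\mid X_{t-1},X_{t-2},\dots)$, where $g$ is a measurable family of probability densities. For some $C_0<\infty$ and $0<\rho<1$,
$$C_0^{-1}\le g\le C_0,\qquad |g(x\mid y)-g(x\mid\tilde y)|\le C_0\rho^j\quad\text{if }y_i=\tilde y_i\text{ for all }i\le j .$$

**(A2)** $h=h_T\to0$, and $1/h$ is an integer.

No smoothness is required. Every stationary Markov chain of finite order on $[0,1]$ whose transition density is bounded above and away from zero satisfies (A1). The compact state space and the lower bound on $g$ are restrictions that the strong approximation of Neumann (1997) does not need.

Divide $[0,1]$ into bins of width $h$. Let $\xi_t\in\mathcal A=\{1,\dots,1/h\}$ be the index of the bin containing $X_t$. We call the elements of $\mathcal A$ *letters* and those of $\mathcal A^{d+1}$ *cells*. The table $N_T$ is given by
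$$N_T(c)=\#\{1\le t\le T:(\xi_{t-d},\dots,\xi_t)=c\},\qquad c\in\mathcal A^{d+1}. \tag{2.1}$$

Let $\pi_j$ be the law of $(X_1,\dots,X_j)$. Primes refer to a second process satisfying (A1), without loss of generality with the same constants. The tables are *mutually contiguous* if, for all sets $A_T$,
$$P(N_T\in A_T)\to0\iff P(N_T'\in A_T)\to0 .$$
Every $O_P$ or $o_P$ statement about a function of one table then holds for the other. They are *asymptotically singular* if the total variation distance $d_{TV}(N_T,N'_T)$ between their laws tends to one.

**2.1. Why the law of one tuple is not enough.** This subsection is heuristic. Let $d=1$ and consider, for one bin, the average successor and the average predecessor of the observations in it. Both can be read from the table, and each behaves as in an i.i.d. regression. Their correlation, however, is that of $X_{t-1}$ and $X_{t+1}$ given $X_t$. The $1/h$ bins provide a growing number of replications, so the table reveals a feature of $\pi_3$. For general $d$, two cells that share one letter reveal $\pi_{2d+1}$ in the same way.

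To see further, one can join $j+1$ observed tuples into a chain in which neighbors overlap in $d$ letters. There are about $T(Th^d)^j$ such chains, and about $T$ of them are genuine stretches of the series. After suitable centering, the accidental chains contribute noise of order $(T(Th^d)^j)^{1/2}$. The genuine ones stand out if $(Th^d)^j=o(T)$.

The first theorem makes both arguments rigorous.

**Theorem 2.1.** *Suppose that both processes satisfy (A1), that (A2) holds, and that $\pi_{k+1}\ne\pi'_{k+1}$ for some $k\ge0$. If $k\le2d$, or if $(Th^d)^{k-d}=o(T)$, then $d_{TV}(N_T,N_T')\to1$.*

**2.2. Why nothing more is remembered.** For the converse we must rule out every statistic. We cut both series into independent words. Apart from the tuples that straddle two words, the table is then a sum of independent contributions.

The straddling tuples depend on the order of the words, which we regard as a random cycle. The next lemma allows us to replace this cycle by a random permutation. After that, it no longer matters which beginning and which end belonged to the same word.

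**Lemma 2.1.** *Partition a set of $M\ge2$ elements into $K$ nonempty classes, and let $H$ be the group of permutations preserving each class. If $\gamma$ is a uniformly distributed $M$-cycle, then the $\chi^2$-divergence of the law of the coset $\gamma H$ from the uniform law on cosets is $(K-1)/(M-K+1)$.*

For the information that remains, a long word is equivalent to a signed sum of words of lengths $d$ and $d+1$. These short words occur with the same law in both series, and their fluctuations mask the differences between the long words.

Using a common component as noise is the blanket idea of Balle, Bell, Gascón and Nissim (2019). Comparing Poisson models through matched moments is familiar from estimation on large alphabets; see Wu and Yang (2020). The regeneration goes back to Lalley (1986), Berbee (1987) and Kalikow (1990), and we use it in the form of Comets, Fernández and Ferrari (2002).

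**Theorem 2.2.** *Suppose that both processes satisfy (A1), that (A2) holds, and that $\pi_k=\pi_k'$, where*
$$k\ge2d+1\qquad\text{and}\qquad\liminf_{T\to\infty}\,(Th^d)^{k-d}/T>0. \tag{2.2}$$
*Then $N_T$ and $N_T'$ are mutually contiguous. Moreover,*
$$d_{TV}(N_T,N_T')\le C\sup|g-g'|^{1/2}+o(1), \tag{2.3}$$
*where $C$ and the term $o(1)$ depend only on $d,k,C_0,\rho$ and the sequence $(h_T)$.*

If the processes differ and $k$ is maximal with $\pi_k=\pi_k'$, then (2.2) is necessary and sufficient for contiguity. Indeed, if (2.2) fails, Theorem 2.1 applies along a subsequence. The boundary case $(Th^d)^{k-d}\asymp T$ with $k\ge2d+1$ belongs to the contiguous side.

## 3. Finite order Markov models for general stationary processes

Let $\{X_t^{[p]}\}$ be the stationary Markov chain of order $p$ that shares $\pi_{p+1}$ with $\{X_t\}$, and let $N_T^{[p]}$ be its table. This chain is the population version of a Markov chain bootstrap on the lags $1,\dots,p$. Neumann (1997) uses it in that role in the proof of his Proposition 3.3.

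**Corollary 3.1.** *Suppose that (A1) and (A2) hold and that $Th^d\asymp T^\delta$ with $0<\delta<1$. Put*
$$p^*=\max\{2d,\ d-1+\lceil1/\delta\rceil\}.$$

*(i) For each $p\ge p^*$, the tables $N_T$ and $N_T^{[p]}$ are mutually contiguous.*

*(ii) Uniformly in $p\ge p^*$, we have $d_{TV}(N_T,N_T^{[p]})\le C\rho^{p/2}+o(1)$. In particular, the distance tends to zero if $p=p_T\to\infty$, however slowly.*

*(iii) For each $p<p^*$, we have $d_{TV}(N_T,N_T^{[p]})\to1$, unless $\{X_t^{[p]}\}$ and $\{X_t^{[p^*]}\}$ have the same law.*

The usual bandwidth $h\asymp T^{-1/(d+4)}$ gives $p^*=2d$. For $d=1$ and $h\asymp T^{-\beta}$, the required order is 2 for $\beta\le1/2$, it is 3 for $1/2<\beta\le2/3$, it is 4 for $2/3<\beta\le3/4$, and so on.

As an example, let $\varphi(x)=\operatorname{sign}(x-1/2)$ and
$$g(x\mid y)=1+\tfrac12\varphi(x)\varphi(y_l).$$
This process consists of $l$ independent interleaved chains, so $\pi_l$ is uniform and $\pi_{l+1}$ is not. Taking $l=p^*$ shows that no order below $p^*$ works for all processes.

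For $d=1$ and $l\ge3$, the lag-one table distinguishes this seasonal series consistently from i.i.d. uniform noise if and only if
$$h=o\big(T^{-(l-2)/(l-1)}\big).$$
The example also shows that contiguity cannot be strengthened to $d_{TV}\to0$ for fixed $p$. For even $1/h$, the statistic $T^{-1/2}\sum_t\varphi(X_t)$ is a function of the table, and its normal limit has variance 3 rather than 1.

These results concern the error caused by the choice of the model. We do not treat the additional error from estimating its transition law. For arbitrary lags $l_1<\dots<l_d$, Theorem 2.2 with $l_d$ in place of $d$ gives a sufficient condition, which we do not claim to be sharp.

## Appendix

Generic positive constants are denoted by $C$ and $c_0$, and we put $\varepsilon=\sup|g-g'|$. The length of a string $x$ is $|x|$, and its stationary probability is $\pi(x)$. Its *windows* are its substrings of length $d+1$.

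**A common regenerative representation.** Put $g_0\equiv1$ and $g_j(x\mid y)=g(x\mid y_1,\dots,y_j,0,0,\dots)$ for $j\ge1$. Then $|g_j-g_{j-1}|\le C_0\rho^{j-1}$. Define
$$b_j=2C_0^2\rho^{(j-1)/2},\qquad a_j=\prod_{i>j}(1+b_i)^{-1},\qquad \tilde g_0\equiv1,\qquad\tilde g_j=g_j+\frac{g_j-g_{j-1}}{b_j}.$$
Each $\tilde g_j$ is a transition density with $j$ lags. Using $\min\{\varepsilon,C_0\rho^{j-1}\}\le(C_0\varepsilon\rho^{j-1})^{1/2}$, we get
$$(2C_0)^{-1}\le\tilde g_j\le2C_0,\qquad|\tilde g_j-\tilde g_j'|\le C\sqrt\varepsilon. \tag{A.1}$$
Since $(a_j-a_{j-1})\tilde g_j=a_jg_j-a_{j-1}g_{j-1}$, we have
$$g=a_0\tilde g_0+\sum_{j\ge1}(a_j-a_{j-1})\tilde g_j.$$
We may therefore draw i.i.d. memory lengths $R_t$ with $P(R_t\le j)=a_j$, and then draw $X_t$ from $\tilde g_{R_t}$ by means of an independent uniform variable. The same $R=(R_t)$ serves both processes.

Call $t$ a *cut* if $R_{t+j}\le j$ for all $j\ge0$. This has probability $\prod a_j>0$. From a cut on, the series does not use its past, so the driving variables determine the stationary process.

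Given a cut at $t$, the earlier cuts are determined by $(R_i)_{i<t}$. Hence the cuts form a stationary renewal process, and the stretches between them are i.i.d. The renewal sequence $a_0\cdots a_{j-1}$ decreases exponentially fast to a positive limit. If $U$ is its generating function, $(1-z)U(z)$ is therefore analytic and zero-free in a disc of radius greater than one. So the gaps between cuts, whose generating function is $1-1/U$, have an exponential tail. A gap equals one with probability $a_0>0$.

By (A.1), an event prescribing $u$ letters has conditional probability at most $(2C_0h)^u$ given $R$. Let $F_1,F_2$ prescribe $u$ letters in total, to the left and to the right of a stretch of $b$ unused times. Let $G$ be the event that this stretch contains a cut. Then $F_2\cap G$ is independent of $F_1$, and so
$$|P(F_1\cap F_2)-P(F_1)P(F_2)|\le P(G^c)(2C_0h)^u\le Ce^{-c_0b}(2C_0h)^u. \tag{A.2}$$

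**Lemma A.1.** *Let $c_1,\dots,c_j$ be cells, and let $\kappa$ be the joint cumulant of $N_T(c_1),\dots,N_T(c_j)$. The following hold with constants depending on $j$.*

*(i) If $u^*$ is the least length of a string containing all $c_i$, then $|\kappa|\le CTh^{u^*}$.*

*(ii) Let $x\in\mathcal A^u$ have distinct letters. Suppose that the $c_i$ are distinct windows of $x$ which cover $x$, each overlapping the next. Then $\kappa=(T+d-u+1)\pi(x)+O(Th^{u+1})$.*

**Proof.** By multilinearity, $\kappa$ is the sum over $t_1,\dots,t_j$ of the joint cumulants of the indicators that $c_i$ occurs at time $t_i$. Each of these is a fixed linear combination, over the partitions of $\{1,\dots,j\}$, of products of block probabilities.

A product vanishes if a block prescribes two different letters at one time. Otherwise it is at most $Ch^{u'}$, where $u'$ is the number of times prescribed by a block, summed over the blocks. Concatenating the prescribed stretches shows that $u'\ge u^*$.

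Let $b$ be the length of the longest unused stretch between the $j$ occurrences. If $b\ge1$, factor every block probability at this stretch. The linear combination becomes a joint cumulant of two independent families, which is zero. By (A.2), each product has changed by at most $Ce^{-c_0b}h^{u'}$. There are at most $CT(b+1)^{j-1}$ time vectors with a given $b$, which proves (i).

In (ii), $u'=u$ means that each letter of $x$ is prescribed only once. Overlapping windows then lie in the same block and are aligned as in $x$. These terms sum to $(T+d-u+1)\pi(x)$. All other terms have $u'\ge u+1$ and are summed as before. □

**Proof of Theorem 2.1.** Let $s\le k+1$ be minimal with $\pi_s\ne\pi_s'$. If $s\le d+1$, apply the ergodic theorem to a continuous function that separates $\pi_{d+1}$ from $\pi'_{d+1}$. From now on let $s\ge d+2$.

(i) *The test statistic*

Let $\mathcal X$ be the set of strings in $\mathcal A^s$ with distinct letters. Its complement has probability $O(h)$, and histogram approximations of densities converge in $L^1$. Hence
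$$\sum_{x\in\mathcal X}|\pi'(x)-\pi(x)|\to\alpha>0 .$$
For $x\in\mathcal X$ select windows $c_1(x),\dots,c_q(x)$. If $s\le2d+1$, take the first and the last, so that $q=2$. Otherwise take all $q=s-d$ windows.

For a table $N$, let $W_x(N)$ be the Wick polynomial defined as the coefficient of $\theta_1\cdots\theta_q$ in
$$\exp\Big(\sum_i\theta_iN(c_i(x))\Big)\Big/E\exp\Big(\sum_i\theta_iN_T(c_i(x))\Big).$$
Put $W=\sum_{x\in\mathcal X}\operatorname{sign}(\pi'(x)-\pi(x))\,W_x$. Then $EW(N_T)=0$.

Write $\kappa(B)$ and $\kappa'(B)$ for the joint cumulants of the counts belonging to a set $B$ of windows. Taking expectations in the generating function gives
$$EW_x(N_T')=\sum_{\mathcal P}\prod_{B\in\mathcal P}(\kappa'-\kappa)(B), \tag{A.3}$$
$$\operatorname{cov}\big(W_x(N_T'),W_y(N_T')\big)=\sum_{\mathcal P}\ \prod_{B\text{ pure}}(\kappa'-\kappa)(B)\prod_{B\text{ mixed}}\kappa'(B). \tag{A.4}$$
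In (A.3), $\mathcal P$ runs over the partitions of the selected windows of $x$. In (A.4) it runs over those partitions of the $2q$ selected windows of $x$ and $y$ which have at least one mixed block. A block is *mixed* if it contains windows of both strings, and *pure* otherwise.

Formula (A.4) also holds for $N_T$, with $\kappa'=\kappa$. Partitions with a singleton contribute nothing, because $\pi_{d+1}=\pi'_{d+1}$.

By Lemma A.1(ii), the one-block partition in (A.3) contributes $T\alpha+o(T)$ to $EW(N_T')$. We show that the other partitions contribute $o(T)$ and that both variances are $o(T^2)$. Chebyshev's inequality then proves the theorem.

Below, $i$ is the number of letters common to $x$ and $y$. There are $O(h^{-(2s-i)})$ pairs $(x,y)$ with a given $i$.

(ii) *Two windows*

Let $s\le2d+1$. The two selected windows share $o=2d+2-s\ge1$ letters, and (A.3) has no further term. In (A.4), the one-block partition gives $O(Th^{2s-i})$, with total $O(T)$.

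The remaining partitions consist of two mixed pairs. Suppose that the windows in these pairs have $i_1$ and $i_2$ letters in common. A letter counted twice lies in both windows of $x$, so $i_1+i_2\le i+o$. The term is thus at most
$$CT^2h^{4d+4-i_1-i_2}\le CT^2h^{2s-i+o}.$$
These terms sum to $O(T^2h)$.

(iii) *A chain of windows*

Let $s\ge2d+2$, and put $\lambda=Th^d$ and $\mu=Th^{d+1}$. Since $d+1\le q-1\le k-d$, the hypothesis gives $\lambda^{q-1}=o(T)$ and $\mu^d=\lambda^{d+1}/T\to0$.

For a proper subset $B$ of the windows of $x$,
$$|(\kappa'-\kappa)(B)|\le C\mu h^{|B|}. \tag{A.5}$$
Indeed, if the windows in $B$ are consecutive, they form a string of length $d+|B|<s$, and the main terms in Lemma A.1(ii) cancel. Otherwise they contain at least $d+|B|+1$ letters, and Lemma A.1(i) applies. So the other partitions in (A.3) contribute $O(h^{-s}\mu h^q)=O(Th)$.

In (A.4), every pure block satisfies (A.5). A mixed block with $v$ distinct cells has $u^*\ge d+v$, and so contributes at most $C\lambda h^v$. There are between 1 and $q$ mixed blocks. If $x$ and $y$ have $j$ windows in common, each term of (A.4) is therefore at most $C\Lambda h^{2q-j}$, where $\Lambda=\max\{\lambda,\lambda^q\}$.

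If $j\ge1$, then $i\ge d+j$. If $j=0$ and $i<d$, a mixed block with $v$ cells contains at least $2d+v-i$ distinct letters, which gives an extra factor $h^{d-i}$. In all cases, including $j=0$ and $i\ge d$, the term is at most
$$C\Lambda h^{2q+d-i}=C\Lambda h^{-d}h^{2s-i}.$$
Both variances are thus $O(\Lambda h^{-d})=O(T+T\lambda^{q-1})=o(T^2)$. □

**Proof of Lemma 2.1.** Let $\eta$ be uniform on $H$ and independent of $\gamma$. The divergence in question is that of $\gamma\eta$ from a uniform permutation.

Let $V$ be an irreducible representation with character $\chi_V$. The Fourier transform of the law of $\gamma\eta$ at $V$ is $\chi_V(\gamma)/\dim V$ times the orthogonal projection onto the space $V^H$ of $H$-fixed vectors. Plancherel's formula (Diaconis, 1988) gives
$$1+\chi^2=\sum_V\chi_V(\gamma)^2\,\frac{\dim V^H}{\dim V}.$$
At an $M$-cycle, the $j$th exterior power of the standard representation $V_0$ has character $(-1)^j$, and all other irreducible characters vanish (Fulton and Harris, 1991, Lecture 4).

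An $H$-fixed vector in $\bigwedge^j\mathbb R^M$ has coefficient zero at each basis element with two indices in one class. The fixed space is thus spanned by the wedge products of class indicators, and has dimension $\binom Kj$. From $\bigwedge^j\mathbb R^M\cong\bigwedge^jV_0\oplus\bigwedge^{j-1}V_0$ we obtain $\dim(\bigwedge^jV_0)^H=\binom{K-1}j$. Hence
$$1+\chi^2=\sum_{j=0}^{K-1}\binom{K-1}j\Big/\binom{M-1}j=\frac M{M-K+1}.\qquad\square$$

**Proof of Theorem 2.2.** All bounds below are uniform over pairs of processes satisfying the hypotheses with given $C_0$ and $\rho$.

(i) *Decomposition into words*

Call $t$ *clean* if $t-k,\dots,t+k$ are all cuts. Given $R$, the letters at these times are independent and uniform. A clean time marks a run of $2k$ unit gaps in the i.i.d. sequence of gaps. The stretches between clean times are therefore i.i.d. Their length has an exponential tail and equals one with probability $a_0$.

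Let $\sigma_0$ be the first clean time $\ge1$. Let $\sigma_i$ be the first clean time $\ge\sigma_{i-1}+d+\beta_i$, where the $\beta_i\in\{0,1\}$ are independent fair coins. The *words* $w_i=(\xi_t:\sigma_{i-1}\le t<\sigma_i)$ are i.i.d., with law $Q$ for the first process and $Q'$ for the second.

The word length $\ell$ has the same law under $Q$ and $Q'$. This law does not depend on $T$, and has unbounded support and an exponential tail. Write $\bar\ell$ for its mean and $\tau^2$ for its variance. We need three further facts.

**(W1)** If $|c|\in\{d,d+1\}$, then $Q(c)=Q'(c)=P(\ell=|c|)\,h^{|c|}$, and $P(\ell=|c|)>0$.

**(W2)** Given $\ell$, the probabilities under $Q$ and $Q'$ that $u$ given positions carry given letters differ by at most $C\ell\sqrt\varepsilon\,(2C_0h)^u$.

**(W3)** If $|x|\le k$, the expected number of occurrences of $x$ inside a word is the same under $Q$ and $Q'$. So are the probabilities that $x$ is a prefix, a suffix, or the whole word.

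(W1) is clear from the construction. For (W2), note that given $R$ the ratio of the two joint densities lies between $e^{-C\ell\sqrt\varepsilon}$ and $e^{C\ell\sqrt\varepsilon}$, by (A.1).

For (W3), the law of large numbers shows that the expected number of occurrences of $x$ that start in a given word is $\bar\ell\,\pi(x)$. Those that run past its end involve only uniform letters, and contribute $h^{|x|}E\min\{\ell,|x|-1\}$. Now use $\pi_k=\pi_k'$. Prefixes and suffixes of length at most $k$ are uniform as well.

Let $n$ be the largest index with $\sigma_n\le T-d+1$, and put
$$m=\sigma_n-\sigma_0,\qquad\zeta=(m-n\bar\ell)/(\tau\sqrt n).$$
The data consist of an initial piece, the words $w_1,\dots,w_n$, and a final piece. Each has length at least $d$.

The triple $(\sigma_0,n,\sigma_n)$ has the same law for both processes. The variables $\sigma_0$ and $T-\sigma_n$ have bounded means, and $\zeta$ is asymptotically standard normal by Anscombe's theorem.

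Fix a large $D$. Until step (vi) we condition on a value of the triple with
$$\sigma_0\le D,\qquad T-\sigma_n\le D,\qquad|\zeta|\le D. \tag{A.6}$$
The words are then i.i.d. conditioned to have total length $m$, and they are independent of the two end pieces. We have $n\sim T/\bar\ell$. In this proof put $\lambda=nh^d$ and $\mu=nh^{d+1}$, so that $\lambda^{k-d}\ge c_0n$ for large $T$.

(ii) *Reduction to an additive statistic*

Let $\mathcal C=\mathcal A^d\cup\mathcal A^{d+1}$, and let $e_c$ be the unit vectors of $\mathbb Z^{\mathcal C}$. Write $w[i,j]$ for the substring of $w$ in positions $i$ to $j$. Put $z(w)=e_w$ if $|w|=d$, and otherwise
$$z(w)=\sum_{i=1}^{|w|-d}e_{w[i,i+d]}-\sum_{i=2}^{|w|-d}e_{w[i,i+d-1]}. \tag{A.7}$$
Call the intervals of positions in the first sum *long* and those in the second *short*. Note that $z(c)=e_c$ for all $c\in\mathcal C$.

Let $Z=\sum_{i\le n}z(w_i)$. Its coordinates in $\mathcal A^{d+1}$ count the windows inside words. Also, $\sum_cZ(c)$ is the number of words and $\sum_c|c|Z(c)$ is their total length. If each string in (A.7) is replaced by its first $d$ letters, the sum telescopes, and the same holds for the last $d$ letters. So $Z$ determines the multiset of $d$-prefixes and the multiset of $d$-suffixes of the words.

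Since the words are exchangeable, we may concatenate them in an independent uniform order. Regard the final piece followed by the initial piece as word number 0. The successor map is then a uniform cycle $\gamma$ on $\{0,\dots,n\}$.

The table is determined by $Z$, the end pieces, and the multiset of pairs
$$\big(d\text{-suffix of word }i,\ \ d\text{-prefix of word }\gamma(i)\big),\qquad0\le i\le n.$$
This multiset depends on $\gamma$ only through $\gamma H$, where $H$ permutes words with equal $d$-suffixes. There are at most $h^{-d}=n/\lambda$ classes. By Lemma 2.1, replacing $\gamma$ by a uniform permutation costs $O(\lambda^{-1/2})$ in total variation. Afterwards, the law of the multiset depends only on the multisets of prefixes and suffixes.

Thus, up to an error $o(1)$, both tables arise from $Z$ and the end pieces through the same Markov kernel. It remains to compare the two laws of $Z$.

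(iii) *Poissonization and interpolation*

For $0\le\theta\le1$, let the words under $P_\theta$ form a Poisson process with intensity $n((1-\theta)Q+\theta Q')$. Let $Z$ again be the sum of the $z(w)$. Let $\Omega$ be the event that there are $n$ words of total length $m$. This event is determined by $Z$. The laws to be compared are $P_0(Z\in\cdot\mid\Omega)$ and $P_1(Z\in\cdot\mid\Omega)$.

Let $Y(c)$ be the number of words equal to $c\in\mathcal C$. By (W1), these are independent Poisson variables with means $\nu(c)\asymp nh^{|c|}$ that do not depend on $\theta$. Moreover, $Z-Y$ is independent of $Y$.

The probability $P_\theta(\Omega)$ does not depend on $\theta$. By Stirling's formula and the local limit theorem, it is at least $c_0n^{-1}e^{-\zeta^2/2}$ for large $T$, with $c_0$ independent of $D$.

On the other hand, $P_\theta(\Omega\mid Y)\le C/n$. To see this, note that given $Y$, the event $\Omega$ prescribes the number and the total length of the words longer than $d+1$. Their number is Poisson with mean of order $n$, so it takes each value with probability $O(n^{-1/2})$. It is below half its mean with exponentially small probability. Given any larger value, the total length takes each value with probability $O(n^{-1/2})$.

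Hence, for every $\psi\ge0$,
$$E_\theta[\psi(Y)\mid\Omega]\le Ce^{\zeta^2/2}E\psi(Y). \tag{A.8}$$
Finally, for $F:\mathbb Z^{\mathcal C}\to[-1,1]$, differentiating the compound Poisson law gives
$$\frac d{d\theta}E_\theta F(Z)=n\sum_w(Q'-Q)(w)\,E_\theta F(Z+z(w)). \tag{A.9}$$

(iv) *A score that depends only on the short words*

Let $I_q(f)$ be the $q$-fold Wiener–Itô integral of $f:\mathcal C^q\to\mathbb R$ with respect to $Y-\nu$. Put $\nabla_cF(z)=F(z+e_c)-F(z)$. We use the following facts from Last, Penrose, Schulte and Thäle (2014, (2.3), (2.4) and Theorem 3.1), who allow $\nu$ to have atoms.

First, $EI_q(f)^2\le q!\,\|f\|^2_{L^2(\nu^q)}$. Second, after conditioning on $Z-Y$,
$$E_\theta\nabla_{c_1}\cdots\nabla_{c_q}F(Z)=\frac{E_\theta[F(Z)\,I_q(1_{(c_1,\dots,c_q)})]}{\nu(c_1)\cdots\nu(c_q)}. \tag{A.10}$$
In particular, the left side has absolute value at most $(q!/\prod_i\nu(c_i))^{1/2}$.

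Third, $EI_q(f)^j$ is a sum over *diagrams*. A diagram is a partition of the arguments of $j$ copies of $f$ into blocks of size at least two, each containing at most one argument of each copy. Its value is the $\nu$-integral of the product of the copies, with the arguments in each block identified. The $j$th cumulant is the sum over the diagrams that connect all copies.

Let $L=\lceil\log^2n\rceil$, and call a quantity *negligible* if it is $O(n^{-a})$ for every $a$. Words longer than $L$ contribute negligibly to (A.9), and words of length $d$ contribute nothing. For the other words, the shift by $z(w)$ is the operator
$$\prod_{\text{long}}(1+\nabla_c)\prod_{\text{short}}(1+\nabla_c)^{-1},$$
where $c$ runs through the strings in (A.7). Replace each inverse by
$$\sum_{j<L}(-\nabla_c)^j=(1+\nabla_c)^{-1}\big(1-(-\nabla_c)^L\big).$$
By (A.10), applied to the shifted function, this changes $E_\theta F(Z+z(w))$ by at most $\sum_{i=1}^LL^i(CL^2/\lambda)^{iL/2}$. This is negligible.

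Now multiply out. The constant term cancels in (A.9), because the length laws agree. Every other term belongs to a nonempty multiset of intervals, in which each long interval occurs at most once and each short one fewer than $L$ times. A *shape* $B$ is such a multiset up to translation.

Let $q\le L^2$ be the number of intervals of $B$, and $u$ the number of positions they cover. The *span* of $B$ is the length of the smallest interval containing them. An assignment $x\in\mathcal A^u$ of letters to the covered positions determines strings $c_1(x),\dots,c_q(x)$. Put
$$\Delta_B(x)=\sum_{d<|w|\le L}(Q'-Q)(w)\,\#\{\text{placements of $B$ in $w$ that show }x\},$$
where a placement may use only the intervals occurring in (A.7). Define
$$f_B(c_1(x),\dots,c_q(x))=n\Delta_B(x)\Big/\prod_i\nu(c_i(x)),$$
and let $f_B=0$ elsewhere. By (A.10), up to an error that is negligible uniformly in $F$ and $\theta$,
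$$\frac d{d\theta}E_\theta F(Z)=E_\theta[F(Z)S],\qquad S=\sum_B\pm I_q(f_B). \tag{A.11}$$
The sign is the parity of the number of short intervals. The variable $S$ is a function of $Y$ and does not depend on $\theta$.

(v) *The size of the score*

By (W2) and the exponential tail of $\ell$,
$$|\Delta_B(x)|\le C\sqrt\varepsilon\,e^{-c_0\operatorname{span}(B)}(2C_0h)^u. \tag{A.12}$$
Order the intervals of $B$ by their left ends, with short ones first in case of ties. Let $o_i$ be the number of positions of the $i$th interval that are covered by earlier ones. The right end of a long interval is never covered earlier, so $o_i\le d$. From (A.12),
$$\|f_B\|^2\le C^q\varepsilon\,\omega_B,\qquad\omega_B=n\prod_{i=2}^q(nh^{o_i})^{-1}\le n\lambda^{1-q}. \tag{A.13}$$
At most $(2L)^q$ shapes with $q$ intervals occur. We assign each shape to the first of the following groups that fits it.

(a) *$q>3(k-d)$.* The total $L^2$ norm is at most
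$$(n\lambda)^{1/2}\sum_{q>3(k-d)}(CL^2/\sqrt\lambda)^q\to0.$$

(b) *The span is at most $k$.* This includes $q=1$. The placements of $B$ correspond to all substrings whose length is the span, except possibly the prefix and the suffix. By (W3), $\Delta_B$ would vanish without the restriction $|w|\le L$. This group is therefore negligible.

(c) *$q\ge3$ and some $o_i=0$ with $i\ge2$.* Here $\omega_B\le1/\lambda$, and the number of shapes is bounded by a power of $L$. The total $L^2$ norm tends to zero.

(d) *$q=2$ and $o_2=0$.* At most four such shapes have a given span. By (A.12), the group sums to $I_2(f)$ with $\sup|f|\le C\sqrt\varepsilon/n$. As $\nu(\mathcal C)\le n$, its $L^2$ norm is at most $C\sqrt\varepsilon$. In its moment of order $2r$, only diagrams consisting of pairs survive in the limit. There are at most $(4r)^{2r}$ of them, so $\limsup_T\|I_2(f)\|_{2r}\le Cr$.

(e) *All $o_i\ge1$ for $i\ge2$.* There are boundedly many such shapes, and their span is $u\ge k+1$. If $b$ of the intervals are short, then
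$$J:=\sum_{i=2}^q(d+1-o_i)=u-d-1+b\ \ge\ k-d+b\ \ge\ d+1.$$
Each summand lies between 1 and $d$, so $J\ge q-1\ge2$. We can write
$$\omega_B=n\lambda^{-J}\mu^{J-q+1}=\mu^{2-q}h^{J-d-1}. \tag{A.14}$$
The first expression is bounded if $\mu\le1$, and the second if $\mu\ge1$.

Combining the five groups, we obtain
$$\|S\|_2\le C\sqrt\varepsilon+o(1). \tag{A.15}$$

For contiguity we also need higher moments in group (e). We may pass to a subsequence along which $\mu\to\mu_\infty\in[0,\infty]$. By (A.14), $\omega_B\to0$ except in two cases: either $b=0$ and $0<\mu_\infty<\infty$, or $b=0$, $\mu_\infty=0$ and $J=q-1$.

In these cases $\omega_B=n^2h^u\mu^{-q}$. Consider a connected diagram with $j\ge3$ copies and $v\le jq/2$ blocks. Identifying the intervals within each block divides the $ju$ positions into classes. If there are $y$ classes, the absolute value of the diagram is at most
$$C(nh^u\mu^{-q})^j\mu^vh^{-y}=C\,\omega_B^{j/2}\,\mu^{v-jq/2}\,h^{ju/2-y}. \tag{A.16}$$

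In the first case, note that every class meets at least two copies. Suppose that all classes had size two. Then overlapping intervals of one copy would be paired with the same other copy. Since all $o_i\ge1$, the copies would be matched in pairs, contradicting connectedness. Hence $y<ju/2$, and (A.16) tends to zero.

In the second case, consecutive intervals overlap in $d$ positions and $u=d+q$. By connectedness, the blocks can be listed so that each after the first has $d$ of its positions identified with those of an earlier block. Hence $y\le d+v$, and (A.16) is at most
$$C\lambda^{v-jq/2}h^{d(j/2-1)}\to0.$$

In both cases $I_q(f_B)$ has mean zero and bounded variance, and its higher cumulants tend to zero. So $\limsup_T\|I_q(f_B)\|_{2r}\le C\sqrt r$. Altogether, $S=S_1+S_2$, where $S_1,S_2$ are functions of $Y$ and
$$\limsup_T\|S_1\|_{2r}\le Cr\quad(r=1,2,\dots),\qquad\|S_2\|_2\to0, \tag{A.17}$$
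with $C$ independent of $r$.

(vi) *Conclusion*

For sets $A_T$, put $\phi_T(\theta)=P_\theta(Z\in A_T\mid\Omega)$. Apply (A.11) to the indicator of $\{Z\in A_T\}\cap\Omega$ and divide by $P_\theta(\Omega)$. This gives
$$\Big|\frac{d\phi_T}{d\theta}\Big|\le E_\theta\big[|S|\,1\{Z\in A_T\}\,\big|\,\Omega\big]+o(1). \tag{A.18}$$
Fix $r$. By Hölder's inequality, (A.8) and (A.17), the right side is eventually at most $C_Dr\,\phi_T^{1-1/(2r)}+\eta_T$. Here $0<\eta_T\to0$, and $C_D\ge1$ does not depend on $r$. Hence $(\phi_T+\eta_T)^{1/(2r)}$ is Lipschitz in $\theta$ with constant $C_D$.

If $\phi_T(\theta_0)\to0$, it follows that
$$\limsup_T\phi_T(\theta)\le2^{-2r}\qquad\text{for }|\theta-\theta_0|\le1/(2C_D).$$
Since $r$ is arbitrary, $\phi_T(\theta)\to0$ for these $\theta$. Finitely many such steps show that $\phi_T(0)\to0$ if and only if $\phi_T(1)\to0$. Thus the two laws of $Z$ are mutually contiguous.

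By (A.1) and (A.6), the likelihood ratio of the end pieces is bounded above and away from zero. Step (ii) now gives mutual contiguity of the conditional laws of the tables, along every sequence of conditioning values satisfying (A.6).

Suppose that $P(N_T\in A_T)\to0$. Outside a set of conditioning values of vanishing probability, the conditional probability tends to zero uniformly. Among the remaining values that satisfy (A.6), choose one that maximizes the conditional probability of $\{N_T'\in A_T\}$. This maximum tends to zero by conditional contiguity. Letting $D\to\infty$ yields $P(N_T'\in A_T)\to0$. The converse is symmetric.

It remains to prove (2.3). By (A.18), (A.8) and (A.15), the conditional laws of $Z$ are at distance at most $Ce^{\zeta^2/4}\sqrt\varepsilon+o(1)$, with $C$ independent of $D$. Since $\zeta$ is asymptotically standard normal,
$$\limsup_TE\big[e^{\zeta^2/4};|\zeta|\le D\big]\le\sqrt2.$$
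Given $R$, the laws of the first $j$ letters from a cut differ by at most $Cj\sqrt\varepsilon$ in total variation, by (A.1). Each end piece lies in such a stretch of bounded expected length, so the end pieces contribute at most $C\sqrt\varepsilon$ on average. Use step (ii), average over the conditioning values, and let first $T$ and then $D$ tend to infinity. □

**Proof of Corollary 3.1.** The transition density $g^{[p]}$ of $\{X_t^{[p]}\}$ is an average of $g$ over pasts whose $p$ most recent values are given. It therefore satisfies (A1) with the same constants, and $\sup|g-g^{[p]}|\le C_0\rho^p$.

For $p\ge p^*$, apply Theorem 2.2 with $k=p^*+1$. Condition (2.2) holds because $k\ge2d+1$ and $\delta(k-d)\ge1$. This proves (i) and (ii).

Let $p<p^*$. If $\{X_t^{[p]}\}$ shares $\pi_{p^*+1}$ with $\{X_t\}$, it has the same law as $\{X_t^{[p^*]}\}$. Otherwise Theorem 2.1 applies with $k=p^*$, because either $p^*=2d$ or $\delta(p^*-d)<1$. This proves (iii). □
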